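\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm,algorithm,algorithmic}
\usepackage[sort&compress]{natbib}
\usepackage{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\PPP}{\mathcal{P}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\XXX}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\eps}{\varepsilon}

\makeatletter
\floatstyle{\ALG@floatstyle}
\newfloat{protocol}{htbp}{loa}
\floatname{protocol}{Protocol}
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Forecasting the Probabilities of All Events at Once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online multi-class probability forecasting in which the learner competes with a class of experts on every event, that is, on every set of classes. We prove that vanishing average regret is possible uniformly in the number of classes whenever it is possible for two classes. It suffices to average past outcomes with non-negative weights that depend only on the signals. For every class of experts we give upper and lower bounds that agree up to polynomial changes of scale. For linear experts on $n$-dimensional signals we find the minimax regret up to a constant factor: it is $T^{(n+1)/(n+5)}$, and a polynomial-time algorithm attains it on arbitrary data. We kernelize this algorithm and show that the same exponent is optimal for every smooth non-degenerate kernel.
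\end{abstract}

\section{Introduction}
A probability forecast over many classes is rarely used one class at a time. One user wants the probability that a price will fall, another that it will leave a given range, and each judges the forecast by the event that concerns them. The Brier loss is four times the average of the square losses over all events. A bound on it protects the average user, but it may say nothing about a particular one.

\citet{ZK2010} construct algorithms for the Brier game that compete with linear and kernel experts. Their component-wise algorithm has a separate guarantee for each class, but its output need not be a probability distribution, so they project it onto the simplex. The projection preserves the bound on the total loss. Their argument does not preserve the separate bounds.

We ask whether one sequence of genuine probability distributions can compete with the best expert on every event, with a regret that does not depend on the number of classes. The best expert may be different for different events, and we make no assumptions about the data.

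Our first result answers this question for an arbitrary class of experts $\FFF$. It is possible if and only if $\FFF$ can be learned in the ordinary two-class game. Moreover, it is always achieved by a weighted average of past outcomes whose weights are chosen without looking at any outcome. The speed is governed by two quantities: the sequential fat-shattering dimension $\fat(\alpha)$, which already governs the two-class game, and a packing number $N(\alpha)$ of the signals. Up to constant and logarithmic factors, the number of steps needed to bring the average regret below $\eps$ lies between
\[
\max\{\fat(C\eps^{1/2}),\,N(C\eps^{1/4})\}
\quad\text{and}\quad
\eps^{-3}\,(1+\fat(\eps/C))\,N(\eps/C),
\]
where $C$ is an absolute constant.

Our second result gives the exact order for linear experts on $[-1,1]^n$: the minimax regret over $T$ steps is $\Theta(T^{(n+1)/(n+5)})$. The hard part is the upper bound. Averaging within cells of a grid gives only about $T^{n/(n+1)}$. The optimal rate requires combining distant signals so that their biases cancel, and on arbitrary data the outcomes may be correlated with whatever bias is left. Our algorithm runs in polynomial time, and the same forecasts have this regret for all bounded kernel scoring rules.

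The exponent does not change when linear functions are replaced by a polynomial or Gaussian kernel, or by any other smooth non-degenerate kernel. Thus in this game linear experts are already as hard as much richer smooth classes.

Section~\ref{sec:frame} sets up the game and Section~\ref{sec:alg} describes the two algorithms. Section~\ref{sec:bounds} proves the bounds for arbitrary and for linear experts, and Section~\ref{sec:kernel} treats kernels. Section~\ref{sec:disc} compares the results with earlier work and lists what remains open.

\section{Framework}\label{sec:frame}
Let $\Sigma$ be a set of $d\ge2$ classes and $\PPP(\Sigma)$ the set of probability measures on it. An \emph{event} is a subset $E\subseteq\Sigma$. The experts form a set $\FFF$ of real functions on a signal space $\XXX$. The learner knows $\FFF$ and the number of steps $T$, and the game follows Protocol~\ref{prot}.

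\begin{protocol}[h]
\caption{Forecasting all events}\label{prot}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE Reality presents a signal $x_t\in\XXX$.
\STATE The learner outputs a forecast $\gamma_t\in\PPP(\Sigma)$.
\STATE Reality reveals an outcome $y_t\in\PPP(\Sigma)$.
\ENDFOR
\end{algorithmic}
\end{protocol}

An observed class is identified with the measure concentrated on it. The \emph{event-wise regret} is
\begin{equation}\label{eq:regret}
\max_{E\subseteq\Sigma}\ \sup_{f\in\FFF}\ \sum_{t=1}^T\Bigl[(\gamma_t(E)-y_t(E))^2-(f(x_t)-y_t(E))^2\Bigr].
\end{equation}
We write $R_T(\FFF,d)$ for its minimax value and put $R_T(\FFF)=\sup_dR_T(\FFF,d)$. The \emph{ordinary two-class game} is the case where $d=2$ and $E$ is one fixed class.

\begin{definition}
Fix any $y_0\in\PPP(\Sigma)$. An \emph{averaging rule} forecasts $\gamma_t=\sum_{s=0}^{t-1}w_{t,s}y_s$, where the probability vector $w_t$ depends only on $x_1,\dots,x_t$.
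\end{definition}

All our upper bounds are attained by averaging rules, so they hold without change when $\Sigma$ is any measurable space. Our lower bounds hold for all learners.

The main example is the class $\FFF_{\mathrm{lin}}$ of affine functions from $[-1,1]^n$ to $[0,1]$. Every affine map $\xi:[-1,1]^n\to\PPP(\Sigma)$ gives such a function $x\mapsto\xi(x)(E)$ on each event.

The difficulty comes from the requirement $\gamma_t\ge0$. Indeed, run the algorithm of \citet{Vovk2001} and \citet{AW2001} with ridge $1$ on the signals $(1,x_t)$ and the outcomes $y_t(E)-y_0(E)$. Its predictions are linear in the outcomes. After adding back $y_0(E)$, they define a signed measure of total mass one, and for $\FFF_{\mathrm{lin}}$ this measure makes \eqref{eq:regret} at most $2+(n+1)\ln(T+1)$.

We use two measures of the size of $\FFF$. The first is due to \citet{RST2015a}. The \emph{sequential fat-shattering dimension} $\fat(\alpha)$ is the largest depth of a complete binary tree, with nodes labelled by pairs $(x,s)\in\XXX\times\R$, that has the following property. For every path some $f\in\FFF$ satisfies $f(x)\ge s+\alpha/2$ at each right turn and $f(x)\le s-\alpha/2$ at each left turn.

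The second measures the signals as seen by the experts. For a finitely supported distribution $\pi$ on $\FFF$ put
\[
\rho_\pi(x,x')=\bigl(\EE_{f\sim\pi}(f(x)-f(x'))^2\bigr)^{1/2}.
\]
The \emph{packing number} $N(\alpha)$ is the supremum over $\pi$ of the number of signals at pairwise $\rho_\pi$-distance at least $\alpha$.

\section{Derivation of the algorithms}\label{sec:alg}

\subsection{Algorithm for arbitrary experts}
In this subsection the experts take values in $[0,1]$, and $\XXX$ and $\FFF$ are finite. Finiteness is removed in Section~\ref{ssec:arb}.

The algorithm clusters the signals so that every expert is nearly constant on most clusters. For the average expert under a fixed $\pi$ this is easy: cluster greedily in the metric $\rho_\pi$. To pass from the average expert to all experts, we let an auxiliary player choose $\pi$, and reward the player for finding experts that vary within clusters.

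\begin{lemma}\label{lem:aux}
Consider $J$ rounds in which a player announces a distribution $\pi_j$ on $\FFF$ and an opponent replies with a function $P_j$ that is an average of $L$ functions of the form $f\mapsto|f(x)-f(x')|$. For each $\alpha\in(0,1]$ the player can guarantee
\[
\max_{f\in\FFF}\sum_{j=1}^JP_j(f)\le\sum_{j=1}^J\EE_{\pi_j}P_j+4\alpha J+4\sqrt{J\,\fat(\alpha)\ln(2eJ/\alpha)}.
\]
\end{lemma}
\begin{proof}
We use two known facts.

First, the minimax regret of such a game is at most twice its sequential Rademacher complexity \citep{RST2015b}. This complexity is the supremum of $\EE\max_f\sum_j\epsilon_jP_j^{\epsilon}(f)$ over binary trees of depth $J$ labelled by the opponent's moves. Here $\epsilon$ is a uniformly random path of signs, and $P_j^\epsilon$ is the label reached by $\epsilon_1,\dots,\epsilon_{j-1}$.

Second, every tree of depth $J$ labelled by signals has a cover by at most $Q=(2eJ/\alpha)^{\fat(\alpha)}$ real-valued trees \citep{RST2015a}. This means that for each $f$ and each path, one of these trees is within $\alpha$ of $f$ at all nodes of the path.

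The expectation above is convex in the label of each node. We may therefore assume that every label is a single function $|f(x)-f(x')|$. Cover the tree of the $x$ and the tree of the $x'$, truncate the covers to $[0,1]$, and take absolute differences. This gives at most $Q^2$ trees that approximate the labels within $2\alpha$. The expected maximum of $Q^2$ martingales with $J$ increments bounded by $1$ is at most $\sqrt{2J\ln Q^2}$. Hence the complexity is at most $2\alpha J+2\sqrt{J\ln Q}$.
\end{proof}

\begin{algorithm}[ht]
\caption{Averaging over clusters}\label{alg:cluster}
\begin{algorithmic}
\STATE Fix $\alpha$ and $J\le T$. Split the steps into $J$ consecutive blocks of length at most $L=\lceil T/J\rceil$.
\FOR{$j=1,\dots,J$}
\STATE Get $\pi_j$ from the player of Lemma~\ref{lem:aux}. Discard all clusters.
\FOR{each step $t$ of block $j$}
\IF{some cluster was opened at a step $s$ with $\rho_{\pi_j}(x_s,x_t)<\alpha$}
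\STATE Forecast the mean outcome of this cluster, add $t$ to it, and set $c(t)=s$.
\ELSE
\STATE Forecast $y_0$, open a cluster $\{t\}$, and set $c(t)=t$.
\ENDIF
\ENDFOR
\STATE Give the player $P_j(f)=\frac1L\sum_{t\in\text{block }j}|f(x_t)-f(x_{c(t)})|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The clusters depend only on the signals, so Algorithm~\ref{alg:cluster} is an averaging rule.

\subsection{Algorithm for smooth experts}\label{ssec:smooth}
Now let $\XXX=[-1,1]^n$, and let $\HHH$ be a reproducing kernel Hilbert space (RKHS) of $C^2$ functions on $\XXX$ with kernel $K$. We write $|\cdot|$ for the Euclidean norm in $\R^n$ and put
\[
|\zeta|_*=\sup_{x\in\XXX}\max\{|\zeta(x)|,\ |\nabla\zeta(x)|,\ \|\nabla^2\zeta(x)\|_{\mathrm{op}}\}.
\]
The parameters of the algorithm are numbers $A,\Lambda\ge1$, a number $\eps\in(0,1]$ and a non-empty finite set $Z\subset\XXX$ such that all $\zeta\in\HHH$ satisfy
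\begin{equation}\label{eq:norming}
|\zeta|_*\le A\|\zeta\|_\HHH,\qquad
|\zeta|_*\le\Lambda\max_{z\in Z}|\zeta(z)|+\eps\|\zeta\|_\HHH .
\end{equation}

\paragraph{Configurations.}
We replace the numbers $y_s(E)$ by vectors, which makes the set of possible data convex. A \emph{configuration} at step $t$ consists of vectors $a_1,\dots,a_t$ of norm at most $1$ in some Hilbert space, and a map $f(x)=MK(x,\cdot)$ into that space, where $M$ is a linear contraction. For every vector $u$, the function $\langle u,f(\cdot)\rangle=M^*u$ has $\HHH$-norm at most $\|u\|$. In particular $\|f(x)\|\le A$.

Let $G$ be the Gram matrix of the vectors $a_s$, $f(x_s)$ and $f(z)$, for $s\le t$ and $z\in Z$. Let $\mathcal G_t$ be the set of all such matrices. It consists exactly of the positive semidefinite matrices whose diagonal entries $\|a_s\|^2$ are at most $1$ and whose $f$-block is dominated by the corresponding kernel matrix. Indeed, domination says that $K(x,\cdot)\mapsto f(x)$ defines a contraction on the span of these elements, and we extend it by zero on the orthogonal complement. So $\mathcal G_t$ is convex and compact.

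For a probability vector $w$ on $\{1,\dots,t-1\}$ the regret at step $t$ is
\[
\mathrm{reg}_t(w,G)=\Bigl\|a_t-\sum_{s<t}w_sa_s\Bigr\|^2-\|a_t-f(x_t)\|^2 .
\]
It is convex in $w$ and linear in $G$.

\paragraph{Probes.}
The potential of the algorithm is a sum over a fixed family of small optimization problems. Each of them looks for past signals near a point $p$ whose residuals average to almost zero.

A \emph{level} is a number $\kappa\in\{4\eps,8\eps,16\eps,\dots\}$ with $\kappa\le4A$. To each level we attach
\[
\tau=\frac{\kappa^2}{48A^2\Lambda^2},\qquad\delta=\Bigl(\frac{\tau}{128n\kappa}\Bigr)^{1/2}.
\]
Note that $\delta\le1/2$ and $\delta^2\le\kappa$. A \emph{probe} consists of a level $\kappa$ together with:
\begin{itemize}
\item a spacing $D\in\{\delta,2\delta,4\delta,\dots\}$ with $D\le1$;
\item a point $p\in\delta\mathbb Z^n\cap[-2,2]^n$ having at least one coordinate in $D\mathbb Z$;
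\item a penalty $\lambda\in\{4\kappa,5\kappa,6\kappa,7\kappa,8\kappa\}$;
\item a shift $b=\beta f(z)$, specified by $z\in Z$ and $\beta\in\{0,\pm\kappa/(12A^2\Lambda)\}$.
\end{itemize}
Put $r_s=a_s-f(x_s)-b$. The value of the probe at step $t$ is
\begin{equation}\label{eq:probe}
h_t=\min_w\Bigl\{\Bigl\|\sum_{s\le t}w_sr_s\Bigr\|^2+\lambda\sum_{s\le t}w_s|x_s-p|^2\Bigr\},
\end{equation}
where $w$ ranges over probability vectors. It does not increase with $t$. As a minimum of affine functions over a compact set, it is continuous and concave in $G$.

Let $B=400nA^2$. Since $\|r_s\|\le3A$, $\lambda\le32A$ and $|x_s-p|^2\le9n$, we have $h_t\le B$. For each probe define
\[
H=400n\kappa D^2,\qquad
\omega(h)=\frac{\tau+(h-H)^+}{5},\qquad
\Psi(h)=B\int_0^h\frac{dv}{\omega(v)}.
\]
The function $\Psi$ is increasing and concave. The \emph{potential} $\Phi_t(G)$ is the sum of $\Psi(h_t)$ over all probes. It is non-negative, continuous and concave in $G$.

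\begin{algorithm}[ht]
\caption{Averaging for smooth experts}\label{alg:smooth}
\begin{algorithmic}
\STATE Forecast $\gamma_1=y_0$.
\FOR{$t=2,\dots,T$}
\STATE Read $x_t$.
\STATE Choose a probability vector $w_t$ on $\{1,\dots,t-1\}$ that minimizes
\[
U_t=\max_{G\in\mathcal G_t}\Bigl\{\sum_{s=2}^t\mathrm{reg}_s(w_s,G)+\Phi_t(G)\Bigr\}.
\]
\STATE Forecast $\gamma_t=\sum_{s=1}^{t-1}w_{t,s}y_s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The analysis of Algorithm~\ref{alg:smooth} rests on two lemmas. The first says that the potential is small. The second says that its decrease pays for the regret.

\begin{lemma}\label{lem:size}
We have $\Phi_t\le C|Z|\Lambda^{n+1}\eps^{-(n+1)/2}$, where $C$ depends only on $n$ and $A$.
\end{lemma}
\begin{proof}
Fix a level. For a given $D$ there are at most $n(5/D)(5/\delta)^{n-1}$ points $p$, and each occurs in at most $15|Z|$ probes. Since $H/\tau\le4(D/\delta)^2$ and $\tau\ge\delta^4$,
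\[
\Psi(h_t)\le5B\bigl(H/\tau+\ln(1+B/\tau)\bigr)\le C\bigl((D/\delta)^2+1/\delta\bigr).
\]
Summing over the dyadic values $D\in[\delta,1]$ gives at most $C|Z|\delta^{-(n+1)}$. Now $\delta^2$ is a constant multiple of $\kappa/\Lambda^2$, so the sum over the levels is geometric and is dominated by $\kappa=4\eps$.
\end{proof}

\begin{lemma}\label{lem:step}
For every $t\ge2$ and every $G\in\mathcal G_t$,
\[
\min_w\mathrm{reg}_t(w,G)\le\eps^2+\Phi_{t-1}(G)-\Phi_t(G).
\]
\end{lemma}
\begin{proof}
Take a configuration with Gram matrix $G$ and write $x=x_t$. Let $\hat a$ be the point of the convex hull of $a_1,\dots,a_{t-1}$ nearest to $a_t$, and put
\[
u=a_t-\hat a,\qquad\zeta=\langle u,f(\cdot)\rangle,\qquad\xi=\nabla\zeta(x).
\]
Then $\|\zeta\|_\HHH\le2$ and $|\zeta|_*\le2A$. The quantity to be bounded is
\[
X=\|u\|^2-\|a_t-f(x)\|^2 .
\]
We shall find one probe whose decrease pays for $X-\eps^2$. This suffices, because no other term of the potential increases.

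\emph{Step 1: the level and the shift.}
Let $\kappa$ be the smallest level with $\kappa\ge|\zeta|_*$. We choose the shift so that
\begin{equation}\label{eq:shift}
3\|b\|^2-2\langle u,b\rangle\le\eps^2-\tau .
\end{equation}
If $\kappa=4\eps$, then $\tau\le\eps^2$ and we take $b=0$. Otherwise $|\zeta|_*>\kappa/2$ and $\kappa\ge8\eps$, so \eqref{eq:norming} gives $z\in Z$ with $|\zeta(z)|\ge\kappa/(4\Lambda)$. Take this $z$ and the non-zero $\beta$ with the sign of $\zeta(z)$. Then $2\langle u,b\rangle=2\beta\zeta(z)\ge2\tau$ and $3\|b\|^2\le3A^2\beta^2=\tau$, which gives \eqref{eq:shift}.

Write $r=r_t$ and $q=u-r=f(x)+b-\hat a$. We have
\[
X=2\langle u,q-b\rangle-\|q-b\|^2,\qquad\|q-b\|^2\ge\tfrac34\|q\|^2-3\|b\|^2 .
\]
Together with \eqref{eq:shift} this gives
\begin{equation}\label{eq:X1}
X\le2\langle u,q\rangle-\tfrac34\|q\|^2+\eps^2-\tau .
\end{equation}

\emph{Step 2: comparison with an arbitrary average.}
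For a probability vector $w$ on $\{1,\dots,t-1\}$ put
\[
e=\sum_sw_sr_s,\qquad\Delta=\sum_sw_s(x-x_s),\qquad V=\sum_sw_s|x-x_s|^2\ge|\Delta|^2 .
\]
Since $\hat a$ is a projection, $\langle u,\sum_sw_sa_s\rangle\le\langle u,\hat a\rangle$. By Taylor's formula and $|\zeta|_*\le\kappa$,
\[
\langle u,q\rangle\le\zeta(x)-\sum_sw_s\zeta(x_s)-\langle u,e\rangle\le\xi\cdot\Delta+\tfrac\kappa2V-\langle u,e\rangle .
\]
Also $u=r+q$, so $-2\langle u,e\rangle\le-2\langle r,e\rangle+\frac34\|q\|^2+\frac43\|e\|^2$. Substituting into \eqref{eq:X1},
\begin{equation}\label{eq:X2}
X\le2\,\xi\cdot\Delta+\kappa V-2\langle r,e\rangle+\tfrac43\|e\|^2+\eps^2-\tau .
\end{equation}

\emph{Step 3: the spacing and the point.}
Let $\ell=\|\xi\|_\infty/(8\kappa)\le1/8$, and let $D$ be the largest spacing not exceeding $\max(\ell,\delta)$. Thus $\ell<2D$. As $\lambda^*$ runs over $[4\kappa,8\kappa]$, one coordinate of $x+\xi/\lambda^*$ sweeps an interval of length $\ell$. If $\ell\ge\delta$, choose $\lambda^*$ so that this coordinate lies in $D\mathbb Z$. If $\ell<\delta$, then $D=\delta$ and we take $\lambda^*=4\kappa$.

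In both cases let $p$ be a point of $\delta\mathbb Z^n$ nearest to $x+\xi/\lambda^*$. It is admissible for the spacing $D$, and
\[
|p-x-\xi/\lambda^*|\le\sqrt n\,\delta,\qquad|p-x|\le2\sqrt n\,\ell+\sqrt n\,\delta\le5\sqrt n\,D .
\]
Put $m=(p-x)\cdot\Delta$. Using $64n\kappa\delta^2=\tau/2$, we get
\begin{equation}\label{eq:round}
2\,\xi\cdot\Delta\le2\lambda^*m+16\kappa\sqrt n\,\delta\sqrt V\le2\lambda^*m+\kappa V+\tau/2 .
\end{equation}
For a penalty $\lambda$ define
\[
g=2\|e\|^2-2\langle r,e\rangle+\lambda(V+2m).
\]
Then \eqref{eq:X2} and \eqref{eq:round} give, for every $w$,
\begin{equation}\label{eq:X3}
X\le g+2(\lambda^*-\lambda)m-(\lambda-2\kappa)V-\tfrac23\|e\|^2+\eps^2-\tau/2 .
\end{equation}
We also record the identity
\begin{equation}\label{eq:ident}
\sum_sw_s|x_s-p|^2=|x-p|^2+V+2m .
\end{equation}

\emph{Step 4: the penalty.}
Take admissible penalties $\lambda_1\le\lambda^*\le\lambda_2$ with $\lambda_2=\lambda_1+\kappa$. Consider the two probes with these penalties and with the other parameters chosen above. Let $e_i,V_i,m_i$ correspond to a minimizer in \eqref{eq:probe} for probe $i$ at step $t-1$.

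If $m_1\le0$, we use the first probe, for which the term $2(\lambda^*-\lambda)m$ in \eqref{eq:X3} is non-positive.

If $m_1>0$, we use the second. By \eqref{eq:ident} and the optimality of the first minimizer,
\[
0\le\|e_1\|^2+\lambda_1(V_1+2m_1)\le\|e_2\|^2+\lambda_1(V_2+2m_2).
\]
Hence $-2m_2\le\|e_2\|^2/\lambda_1+V_2$, and so
\[
2(\lambda^*-\lambda_2)m_2\le\tfrac14\|e_2\|^2+\kappa V_2 .
\]

Since $\lambda_1\ge4\kappa$ and $\lambda_2\ge5\kappa$, in both cases the chosen probe and its minimizer satisfy
\[
X\le g-\tfrac25\bigl(\|e\|^2+\lambda V\bigr)+\eps^2-\tau/2 .
\]
Moreover,
\[
h_{t-1}\le\|e\|^2+2\lambda V+2\lambda|p-x|^2\le2\bigl(\|e\|^2+\lambda V\bigr)+H .
\]
Therefore
\begin{equation}\label{eq:X4}
X\le\eps^2+g-\omega(h_{t-1}).
\end{equation}

\emph{Step 5: the decrease of the probe.}
If $g\le0$, then \eqref{eq:X4} already proves the lemma. Suppose $g>0$. Multiply the minimizer by $1-\eta$ and give weight $\eta\in[0,1]$ to step $t$. By \eqref{eq:ident},
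\[
h_t\le h_{t-1}-\eta g+\eta^2\|r-e\|^2 .
\]
The bounds stated before the definition of $\Psi$ give $\|r-e\|^2\le B$ and $g\le B$. Taking $\eta=g/(2B)$, we obtain $h_{t-1}-h_t\ge g^2/(4B)$. As $\omega$ is non-decreasing,
\[
g-\omega(h_{t-1})\le\frac{g^2}{4\omega(h_{t-1})}\le\frac{B(h_{t-1}-h_t)}{\omega(h_{t-1})}\le\Psi(h_{t-1})-\Psi(h_t).
\]
Together with \eqref{eq:X4} this completes the proof.
\end{proof}

\section{Theoretical bounds}\label{sec:bounds}

\subsection{A lower bound for all learners}
When there are many classes, Reality can hide the event. The learner can then do no better than a linear combination of past outcomes with coefficients of total size at most one.

\begin{lemma}\label{lem:lower}
Let $x_1,\dots,x_T\in\XXX$, and let $\pi$ be a finitely supported distribution on experts with values in $[0,1]$. Regard $\phi_t=2f(x_t)-1$ as an element of $L^2(\pi)$. If $d\ge2T$, then
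\[
4R_T(\FFF,d)\ge\sum_{t=1}^T\ \min_{\|w\|_1\le1}\Bigl\{\Bigl\|\phi_t-\sum_{s<t}w_s\phi_s\Bigr\|^2+\sum_{s<t}w_s^2\bigl(1-\|\phi_s\|^2\bigr)\Bigr\}.
\]
\end{lemma}
\begin{proof}
Name $2T$ of the classes $(t,+1)$ and $(t,-1)$, for $t\le T$. Draw $f$ from $\pi$. Given $f$, draw independent signs $a_t$ with means $\phi_t$. Draw also uniform signs $\sigma_t$, independent of each other and of everything else.

The outcome at step $t$ is the class $(t,\sigma_t)$. The event $E$ contains $(t,\sigma)$ if and only if $\sigma\sigma_ta_t=1$, and it contains each unnamed class independently with probability $1/2$. Then $2y_t(E)-1=a_t$.

The forecast $\gamma_t$ depends only on $\sigma_1,\dots,\sigma_{t-1}$. Condition on these signs, and put $w_s=\sigma_s(\gamma_t\{(s,+1)\}-\gamma_t\{(s,-1)\})$ for $s<t$. Then $\|w\|_1\le1$ and
\[
2\gamma_t(E)-1=\sum_{s<t}w_sa_s+\chi .
\]
Here $\chi$ collects the pairs with $s\ge t$ and the unnamed classes, and it has mean zero given $f,a_1,\dots,a_T$. So four times the expected regret against $f$ on $E$ at step $t$ is at least
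\[
\EE\Bigl(\sum_{s<t}w_sa_s-a_t\Bigr)^2-\EE(\phi_t-a_t)^2 .
\]
Since the $a_s$ are independent given $f$, with variances $1-\phi_s^2$, this equals the expression in braces. Sum over $t$.
\end{proof}

\subsection{Arbitrary experts}\label{ssec:arb}

\begin{theorem}\label{thm:general}
Let $\FFF$ be any set of functions from $\XXX$ to $[0,1]$, and let $\alpha\in(0,1]$.
\begin{enumerate}
\item[(a)] Suppose $\fat(\alpha)$ and $N(\alpha)$ are finite. Let $J$ be the least positive integer with $J\ge\alpha^{-2}\fat(\alpha)\ln(2eJ/\alpha)$. Then there is an averaging rule whose event-wise regret, for every $d$, is at most
\[
36\alpha T+J\,N(\alpha)\,(1+\ln T).
\]
\item[(b)] If $T\le\fat(\alpha)$, then $R_T(\FFF)\ge\alpha^2T/4$. This bound holds already in the ordinary two-class game.
\item[(c)] If $2T+1\le N(\alpha)$, then $R_T(\FFF)\ge\alpha^4T/16$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The regret never exceeds $T$, so we may assume $J\le T$. First let $\XXX$ and $\FFF$ be finite, and run Algorithm~\ref{alg:cluster}. Fix $E$ and $f$, and write $a_t=y_t(E)$.

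The signals that open clusters in block $j$ are at pairwise $\rho_{\pi_j}$-distance at least $\alpha$. So there are at most $JN(\alpha)$ clusters in all.

Consider the $i$-th member $t$ of a cluster, $i\ge2$, and let $\bar a$ be the mean of the earlier members. The learner loses $(a_t-\bar a)^2$, while the loss of the best constant on the cluster grows by $\frac{i-1}i(a_t-\bar a)^2$. The difference is at most $1/i$, and the first member costs at most $1$. Hence the regret on a cluster against any constant is at most $1+\ln T$.

On each cluster we compare with the constant $f(x_{c(t)})$. Since
\[
(f(x_{c(t)})-a_t)^2\le(f(x_t)-a_t)^2+2|f(x_t)-f(x_{c(t)})|,
\]
the regret against $f$ is at most $JN(\alpha)(1+\ln T)+2L\sum_jP_j(f)$. By the Cauchy--Schwarz inequality, $\EE_{\pi_j}P_j\le\alpha$. Lemma~\ref{lem:aux} and the choice of $J$ then give $\sum_jP_j(f)\le9\alpha J$. Finally $LJ\le2T$.

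For general $\XXX$ and $\FFF$, note that the averaging rules form a product of simplices, which is compact. Each choice of $x_1,\dots,x_T$, of $a_0,\dots,a_T\in[0,1]$ and of $f$ turns the claimed bound into a closed condition on the rule. Finitely many such conditions involve finitely many signals and experts, and passing to these does not increase $\fat(\alpha)$ or $N(\alpha)$. So any finitely many conditions can be met, and by compactness all of them can.

(b) Reality walks down a shattered tree. At a node $(x,s)$ it presents $x$, and chooses $y(E)=1$ and turns right with probability $s$; otherwise it chooses $y(E)=0$ and turns left. Note that $\alpha/2\le s\le1-\alpha/2$. In expectation no forecast is better than $s$. The expert that belongs to the realized path is closer to the outcome than $s$ by at least $\alpha/2$ at every step, so its loss is smaller by at least $\alpha^2/4$.

(c) Take $2T+1$ signals at pairwise $\rho_\pi$-distance at least $\alpha$. The corresponding vectors $\phi=2f(x)-1$ in $L^2(\pi)$ are at pairwise distance at least $2\alpha$. At most one of them has norm below $\alpha$; discard it. Each vector $\phi$ has at most one partner $\phi'$ with $\|\phi+\phi'\|<\alpha$; discard one vector from each such pair. At least $T$ vectors remain. Take $T$ of them in order of increasing norm.

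For $s<t$ we have $\|\phi_t\pm\phi_s\|\ge\alpha$ and $\|\phi_s\|\le\|\phi_t\|$, and so
\[
|\langle\phi_t,\phi_s\rangle|\le\|\phi_t\|^2-\alpha^2/2 .
\]
The right-hand side is positive. Hence $\langle\phi_t,\phi_t-\sum_{s<t}w_s\phi_s\rangle\ge\alpha^2/2$ whenever $\|w\|_1\le1$. Since $\|\phi_t\|\le1$, every term in Lemma~\ref{lem:lower} is at least $\alpha^4/4$.
\end{proof}

\begin{corollary}\label{cor:equiv}
For a class $\FFF$ of functions with values in $[0,1]$ the following are equivalent:
\begin{enumerate}
\item[(i)] the minimax regret in the ordinary two-class game is $o(T)$;
\item[(ii)] $\fat(\alpha)<\infty$ for all $\alpha>0$;
\item[(iii)] averaging rules achieve event-wise regret $o(T)$ uniformly in $d$.
\end{enumerate}
Moreover, $R_T(\FFF)=O(T^{1-c})$ for some $c>0$ if and only if both $\fat(\alpha)$ and $N(\alpha)$ are bounded by polynomials in $1/\alpha$.
\end{corollary}
\begin{proof}
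Clearly (iii) implies (i), and (i) implies (ii) by part (b) of the theorem. The last assertion follows directly from parts (a)--(c). To derive (iii) from (ii) by part (a), we must show that $N(\alpha)$ is finite.

By Theorem~1 of \citet{MV2003}, the $\alpha$-packing number in $L^2(\pi)$ of a class of functions bounded by $1$ is at most $(2/\alpha)^{Ck}$. Here $k$ is the non-sequential shattering dimension of the class at scale $c\alpha$, and $C,c$ are absolute constants. Apply this to the functions $f\mapsto f(x)$, indexed by $x\in\XXX$.

Suppose $N(\alpha)=\infty$. Then there is $\beta>0$ with the following property. For every $k$ there are experts $f_1,\dots,f_k$ and thresholds $s_1,\dots,s_k\in[0,1]$ such that each pattern of signs of the differences $f_i(x)-s_i$ is realized with margin $\beta$ by some signal.

Given $m$, take $k$ so large that $2^m$ of the thresholds lie within $\beta/2$ of one number $s$. Following \citet{Assouad1983}, index the corresponding experts as $f_S$, where $S\subseteq\{1,\dots,m\}$. For each $i\le m$ choose $x_i$ so that $f_S(x_i)\ge s+\beta/2$ when $i\in S$ and $f_S(x_i)\le s-\beta/2$ when $i\notin S$. The tree with label $(x_i,s)$ throughout its $i$-th level shows that $\fat(\beta)\ge m$. As $m$ is arbitrary, this contradicts (ii).
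\end{proof}

For example, let $\FFF$ be $\{0,1\}$-valued, with finite Littlestone dimension and with dual VC dimension $v$. Then $\fat(\alpha)$ is bounded, and $N(\alpha)=O(\alpha^{-2v})$ by \citet{Haussler1995}. So $R_T(\FFF)$ is at most of order $T^{1-1/(2v+3)}$, up to logarithmic factors.

For a contrasting example, take the functions $(1+\langle\theta,x\rangle)/2$, with $\theta$ and $x$ in the unit ball of $\ell_2$. The two-class regret is $O(\sqrt T)$, so $R_T(\FFF)=o(T)$. The unit ball of $\R^m$ contains $2^m$ points at pairwise distance at least $1/2$. Taking $\pi$ uniform on $m$ coordinate vectors gives $N(1/(4\sqrt m))\ge2^m$. Hence $R_T(\FFF)\ge cT/\ln^2T$ for large $T$.

\subsection{Linear forecasting}
We first combine the lemmas of Section~\ref{ssec:smooth}.

\begin{proposition}\label{prop:upper}
Under \eqref{eq:norming}, the weights of Algorithm~\ref{alg:smooth} satisfy, for every sequence of signals and every configuration,
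\[
\sum_{t=2}^T\mathrm{reg}_t(w_t,G)\le\eps^2T+C|Z|\Lambda^{n+1}\eps^{-(n+1)/2},
\]
where $C$ depends only on $n$ and $A$. Consequently, its event-wise regret against $\{\frac12+\psi:\|\psi\|_\HHH\le1\}$ exceeds the right-hand side by at most $1$.
\end{proposition}
\begin{proof}
The function in the definition of $U_t$ is continuous, convex in $w_t$ and concave in $G$, and both variables range over compact convex sets. By the minimax theorem we may minimize over $w_t$ after $G$ is chosen. Deleting step $t$ maps $\mathcal G_t$ into $\mathcal G_{t-1}$. So Lemma~\ref{lem:step} gives $U_t\le U_{t-1}+\eps^2$, where $U_1=\max_G\Phi_1(G)$. The first claim now follows from Lemma~\ref{lem:size} and $\Phi_T\ge0$.

For the second claim use the one-dimensional configuration $a_t=y_t(E)-\frac12$, $f=\psi$. The first step costs at most $1$.
\end{proof}

The matching lower bound needs only $n$ experts.

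\begin{proposition}\label{prop:lower}
Suppose $\FFF$ contains $\frac12+\psi_1,\dots,\frac12+\psi_n$, where $|\psi_j|\le1/4$ and the image of $\psi=(\psi_1,\dots,\psi_n)$ has non-empty interior in $\R^n$. Then for some $c>0$ and all $T\ge1$, $d\ge2$,
\[
R_T(\FFF,d)\ge c\,\min(T,d)^{(n+1)/(n+5)} .
\]
\end{proposition}
\begin{proof}
First let $d\ge2T$. The image of $\psi$ contains all points $\varrho v$ with $\varrho$ in some interval $[\varrho_1,\varrho_2]$, where $0<\varrho_1<\varrho_2$, and with $v$ in a small cap of the unit sphere. We take the cap so small that $v\cdot v'\ge0$ on it. For $n=1$ it is a single point.

For a small $\eps>0$, choose radii in the interval with step $\eps$, and choose a maximal set of directions in the cap at pairwise distance at least $\sqrt{2\eps/\varrho_1}$. This gives at least $c_1\eps^{-(n+1)/2}$ points. List them in order of increasing radius. If $z'$ precedes $z=\varrho v$, then
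\begin{equation}\label{eq:sep}
|v\cdot z'|\le\varrho-\eps .
\end{equation}
This is clear if $z'$ has a smaller radius. For equal radii it follows from $0\le v\cdot v'\le1-\eps/\varrho_1$.

Reality presents a preimage of each point $k=\lceil\eps^{-2}\rceil$ times in a row. Take $\eps=c_2T^{-2/(n+5)}$, with $c_2\le\varrho_1$ so small that this supplies at least $T$ signals. Apply Lemma~\ref{lem:lower} with $\pi$ uniform on the $n$ experts.

Consider a step with $\psi(x_t)=\varrho v$, and let $\theta$ be the sum of the coefficients $w_s$ on earlier copies of the same signal. The other coefficients have total absolute value at most $1-|\theta|$. By \eqref{eq:sep},
\[
v\cdot\Bigl(\psi(x_t)-\sum_{s<t}w_s\psi(x_s)\Bigr)\ge(1-\theta)\varrho-(1-|\theta|)(\varrho-\eps)\ge(1-|\theta|)\eps .
\]
Also $\sum_sw_s^2\ge\theta^2/k$ and $1-\|\phi_s\|^2\ge3/4$. So the term of this step in Lemma~\ref{lem:lower} is at least
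\[
\frac4n(1-|\theta|)^2\eps^2+\frac{3\theta^2}{4k}\ge c_3\eps^2 .
\]
The sum is at least $c_3\eps^2T=c_3c_2^2\,T^{(n+1)/(n+5)}$.

If $d<2T$, Reality plays the random strategy of Lemma~\ref{lem:lower} for $\lfloor d/2\rfloor$ steps. Afterwards it chooses outcomes with $y_t(E)=f(x_t)$, which is possible because $E$ and its complement are non-empty. These steps cannot decrease the regret against $f$.
\end{proof}

\begin{theorem}\label{thm:linear}
For every $n$ there are $c,C>0$ such that, for all $T\ge1$ and $d\ge2$,
\[
c\,\min(T,d)^{(n+1)/(n+5)}\le R_T(\FFF_{\mathrm{lin}},d)\le C\,T^{(n+1)/(n+5)} .
\]
In particular $R_T(\FFF_{\mathrm{lin}})=\Theta(T^{(n+1)/(n+5)})$. The upper bound is attained by Algorithm~\ref{alg:smooth}.
\end{theorem}
\begin{proof}
Use the kernel $K(x,x')=1+x\cdot x'$. The norm of an affine function in its RKHS is at most its maximum absolute value on the cube. So $f-\frac12$ lies in the unit ball for every $f\in\FFF_{\mathrm{lin}}$. Let $Z$ consist of $n+1$ affinely independent points. All norms on a finite-dimensional space are equivalent, so \eqref{eq:norming} holds with $A$ and $\Lambda$ independent of $\eps$. Apply Proposition~\ref{prop:upper} with $\eps=T^{-2/(n+5)}$.

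For the lower bound apply Proposition~\ref{prop:lower} with $\psi(x)=x/4$.
\end{proof}

For fixed $n$, Algorithm~\ref{alg:smooth} can be run in polynomial time. The number of probes is polynomial in $T$, and each value \eqref{eq:probe} is a convex quadratic program. So each step is a convex--concave saddle-point problem of polynomial size, with polynomially bounded Lipschitz constants and semidefinite constraints. It suffices to solve it within $1/T$, which adds at most $1$ to the regret. The number of classes enters only when the final average is formed.

The vector form of Proposition~\ref{prop:upper} gives more than a bound for events. Let $\varphi$ map $\Sigma$ into the unit ball of a Hilbert space. The loss $\|\int\varphi\,d\gamma-\int\varphi\,dy\|^2$ is called a \emph{kernel score} \citep[cf.][]{GR2007}. Up to scaling, examples are the Brier loss, the ranked probability score, and the energy score on a bounded set.

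\begin{corollary}\label{cor:scores}
The forecasts of Theorem~\ref{thm:linear} have regret at most $C\,T^{(n+1)/(n+5)}$ against every affine map $\xi:[-1,1]^n\to\PPP(\Sigma)$, simultaneously for all kernel scores. The constant $C$ depends only on $n$.
\end{corollary}
\begin{proof}
Put $a_t=\int\varphi\,dy_t$ and $f(x)=\int\varphi\,d\xi(x)$. For every $u$, the function $\langle u,f(\cdot)\rangle$ is affine and bounded by $\|u\|$ on the cube, so its $\HHH$-norm is at most $\|u\|$. Hence these vectors form a configuration. The first step costs at most $4$.
\end{proof}

\section{Kernelization}\label{sec:kernel}
Algorithm~\ref{alg:smooth} depends on $\HHH$ only through values of the kernel and the parameters in \eqref{eq:norming}. We now show that its exponent is optimal for all smooth kernels of full rank in the following sense.

\begin{definition}
A kernel $K$ on $[-1,1]^n$ is \emph{smooth} if it extends to an infinitely differentiable kernel on a neighbourhood of the cube. It is \emph{non-degenerate} if, at some interior point, the gradients of the functions in its RKHS $\HHH$ span $\R^n$.
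\end{definition}

The Gaussian kernels and the polynomial kernels $(1+x\cdot x')^k$, $k\ge1$, have both properties.

\begin{theorem}\label{thm:kernel}
Let $K$ be smooth and non-degenerate, let $F>0$, and let $\FFF=\{\frac12+\psi:\|\psi\|_\HHH\le F\}$. Then
\[
R_T(\FFF)=T^{(n+1)/(n+5)+o(1)} .
\]
If $\HHH$ is finite-dimensional, then $R_T(\FFF)=\Theta(T^{(n+1)/(n+5)})$. The upper bounds are attained by Algorithm~\ref{alg:smooth}.
\end{theorem}
\begin{proof}
Replacing $K$ by $F^2K$, we may assume $F=1$. For a smooth kernel, all derivatives of $\zeta\in\HHH$ up to any fixed order $k$ are bounded on the cube by $C_k\|\zeta\|_\HHH$ \citep[Corollary~4.36]{SC2008}. This gives the first inequality in \eqref{eq:norming}.

For the lower bound choose $\psi_1,\dots,\psi_n\in\HHH$ with linearly independent gradients at an interior point. Scale them so that $\|\psi_j\|_\HHH\le1$ and $|\psi_j|\le1/4$. By the inverse function theorem, Proposition~\ref{prop:lower} applies.

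For the upper bound put $\eps=T^{-2/(n+5)}$. If $\HHH$ is finite-dimensional, finitely many evaluations span its dual space. So $Z$ and $\Lambda$ can be chosen independently of $\eps$, and Proposition~\ref{prop:upper} gives the claim.

In general, fix $k\ge3$ and split $\XXX$ into equal cubes of side $\ell\le1$. Let $Z$ be the union of the regular grids with $k$ points per side in these cubes. Let $P$ be the Taylor polynomial of $\zeta$ of degree $k-1$ at the centre of one of them. On that cube,
\[
|\zeta-P|\le C\ell^k\|\zeta\|_\HHH,\qquad|\zeta-P|_*\le C\ell^{k-2}\|\zeta\|_\HHH .
\]
A polynomial of degree at most $k-1$ is determined by its values on the grid. By equivalence of norms and rescaling, $|P|_*$ on the small cube is at most $C\ell^{-2}$ times the maximum of $|P|$ on its grid. Therefore
\[
|\zeta|_*\le C\ell^{-2}\max_{z\in Z}|\zeta(z)|+C\ell^{k-2}\|\zeta\|_\HHH .
\]
Choose $\ell$ of order $\eps^{1/(k-2)}$ with $C\ell^{k-2}\le\eps$. Then \eqref{eq:norming} holds with $|Z|\Lambda^{n+1}=O(\ell^{-(3n+2)})$. Proposition~\ref{prop:upper} bounds the regret by
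\[
O\bigl(T^{(n+1)/(n+5)}\,\eps^{-(3n+2)/(k-2)}\bigr).
\]
Since $k$ is arbitrary, the theorem follows.
\end{proof}

\section{Discussion}\label{sec:disc}
We have characterized the classes of experts with which a probability forecaster can compete on all events, and we have found the optimal rate for linear and smooth kernel experts. In all cases the bounds are attained by weighting past outcomes according to the signals alone.

The closest earlier guarantee that we know is due to \citet{CV2009}. For binary outcomes they compete under $M$ mixable proper losses at once, at a price of order $\ln M$. For $2^d$ events such a price is linear in $d$. Without signals, the running mean has logarithmic regret for all Lipschitz proper losses \citep{LSS2024}. Omniprediction \citep{GKRSW2022} asks for one forecast that serves a whole family of losses. Its multi-class online version \citep{HTY2026} covers more general losses than ours, but its bounds deteriorate with the number of classes. For two classes, the equivalence of (i) and (ii) in Corollary~\ref{cor:equiv} is part of the theory of \citet{RST2015b}; the new statement there is (iii).

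Averaging rules go back to the consistency theory of \citet{Stone1977}, and \citet{HWY1999} use non-negative weights to obtain conditional distribution functions that are valid. Both works assume stochastic data. The fact that extra smoothness stops helping resembles the saturation of positive linear operators \citep{Korovkin1960}, although Theorem~\ref{thm:kernel} applies to non-linear learners as well.

Several of our tools are borrowed. Reweighting the experts to find close pairs of signals follows the construction of spanning trees with low crossing number by \citet{CW1989}. Probing a convex hull from a net with square-root spacing is an idea of \citet{Dudley1974}. Step~5 of Lemma~\ref{lem:step} is the step of \citet{FW1956}. Algorithm~\ref{alg:smooth} is a relaxation in the sense of \citet{RSS2012}. A minimax argument over inner products, used to choose the weights of past outcomes, also appears in recent work on high-dimensional calibration \citep{Calib2027}.

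Our results leave some gaps. For arbitrary experts the upper and lower bounds use different scales. Linear experts with large $n$ show that the power $\alpha^4$ in Theorem~\ref{thm:general}(c) cannot be lowered, but a sharper description may be possible for particular classes. The rule of Theorem~\ref{thm:general}(a) is not claimed to be efficient, and the polynomial running time of Algorithm~\ref{alg:smooth} is too large for practical use. Finally, Theorem~\ref{thm:linear} is tight when $d$ is at least of order $T$. We do not know the exact dependence on $d$ when there are far fewer classes than steps.

\end{document}
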